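# The Price of Fixed Setups in Robust Lot Sizing with Uncertainty Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by fixing the setups in advance in robust uncapacitated lot sizing without backlogging. The question comes from the dynamic program of Li and Romero Morales for the model with uncertainty range. We show that this program computes the cost of an adaptive policy, which can be strictly below the optimum of the model. Suppose that nominal demands are positive and that each deviation is at most $\delta$ times the nominal demand. We prove that fixed setups cost at most $1+\delta/(\delta+2)$ times as much as any policy that chooses the production period of each demand before seeing that demand. This holds when the scaled deviations are drawn from a fixed list, as under an uncertainty range, and when the deviating periods form an independent set of a matroid. For integer budgets the worst ratio is exactly $1+\delta/(\delta+3)$. Over all $\delta$, the supremum of the ratio is 2 in each case. For shortest paths in general acyclic networks, the ratio is unbounded under both lists and matroids.

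*Keywords:* inventory, lot sizing, robust optimization, uncertainty budget, adaptivity gap

## 1. Introduction

Robust optimization judges a decision by its cost in the least favourable scenario of an uncertainty set. The budgeted set of Bertsimas and Sim [3, 4] limits the number of coefficients that leave their nominal values. Refinements use several bands of deviation [6], nested budgets along the horizon [5], or separate budgets for disjoint groups [8]. When decisions are spread over time, they can be fixed at the outset or revised as the budget is spent. Mannor et al. [15] distinguish these two options for Markov decision processes, and solve the adaptive one by adding the remaining budget to the state.

In this paper, we compare the two options for the uncapacitated lot sizing problem [19]. There are $n$ periods, no initial inventory and no backlogging. Period $k$ has setup cost $f_k$, unit production cost $p_k$ and unit holding cost $h_k$, all nonnegative. A unit made in period $k$ for period $i\ge k$ costs
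$$\alpha_{ki}=p_k+h_k+\dots+h_{i-1}.$$
The demand in period $i$ is $\tilde d_i+w_i\hat d_i$, where $w_i\in[0,1]$ is uncertain. Throughout, we assume that
$$\tilde d_i>0,\qquad 0\le \hat d_i\le\delta\,\tilde d_i,\qquad i=1,\dots,n, \tag{1}$$
for some $\delta>0$. Symmetric demand intervals give $\delta\le1$, while demand surges call for larger values.

Li and Romero Morales [12] introduce the model with uncertainty range (ULSUR). Setups are chosen first, and quantities are chosen once demand is known. The deviations sum to at most $\Gamma^d$, at least $\Theta$ of them are nonzero, and each nonzero one is at least $\beta$. The authors propose a recursion that alternates a minimum over regeneration intervals with a maximum over the deviations placed in them. This alternation lets the remaining setups depend on deviations already placed, which the model does not allow. How far can the recursion be from the model? More generally, what can be saved by adapting the setups when several kinds of deviation are rationed at once?

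Let $S$ be the optimal worst-case cost with fixed setups, and $V$ that of an adaptive planner. The nominal optimal plan gives the elementary bound $S\le(1+\delta)V$. We prove
$$S\le\Big(1+\frac{\delta}{\delta+2}\Big)V<2V$$
for every list of deviation sizes and for every matroid, whatever the horizon. For an integer budget, $\delta+2$ can be replaced by $\delta+3$, and this is best possible for every $\delta$. These bounds rely on the structure of lot sizing. In general acyclic networks, the elementary bound cannot be improved for matroids.

General comparisons of static and adaptive solutions are known in terms of the symmetry [1] or the coupling [2] of the uncertainty set. Cohen et al. [7] give bounds for two-machine scheduling under a budget. For lot sizing, Santos et al. [18] study a perfect information lower bound and evaluate it numerically. We have not found an earlier bound on $S/V$ for the sets considered here that is independent of both $n$ and $\delta$.

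Our proof joins two known tools through a fixed point. The first is the greedy dual solution of Krarup and Bilde [11]. The second is the separation of gains into prices and surpluses used for prophet inequalities [10, 17]. Our matroid prices are a deterministic counterpart of those of Kalantarzadeh and Pashkovich [9], see also [14]. Ladders of thresholds are familiar from $k$-search [13]. Unlike in a prophet inequality, the values offered here are chosen by an opponent who sees every earlier answer, and lot sizing duality takes the place of independence.

Section 2 formulates the models. Section 3 develops the dual solution and the prices, and Section 4 combines them. Section 5 gives numerical values and the network examples, and Section 6 lists what remains open.

## 2. Formulations

We consider two families of uncertainty sets $W$ for the vector $\mathbf w$.

- **Profile sets.** Given $1\ge\omega_1\ge\dots\ge\omega_n\ge0$, the set $W$ consists of the permutations of $\boldsymbol\omega$, with any entries replaced by zero. We call the $\omega_j$ *tokens*: each is placed on at most one period, and each period takes at most one.
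- **Matroid sets.** Given a matroid on $\{1,\dots,n\}$, the set $W$ consists of the incidence vectors of its independent sets. Nested and local integer budgets are examples.

An *integer budget* $\Gamma\ge1$ is the profile with $\Gamma$ ones followed by zeros.

The ULSUR model, with $0<\beta<1$ and $\beta\Theta\le\Gamma^d\le\Theta\le n$, corresponds to the profile given by
$$\omega_1+\dots+\omega_l=\min\{l,\ \Gamma^d-\beta(\Theta-l)^+\},\qquad l=1,\dots,n.$$
Indeed, the right-hand side bounds the sum of the $l$ largest entries of any vector feasible in ULSUR, and every permutation of $\boldsymbol\omega$ is feasible. Both sets therefore give the same maximum of any linear function with nonnegative coefficients. This profile consists of ones, at most one intermediate value, copies of $\beta$ and zeros, as in [12, Lemma 4.1].

A *plan* $P$ partitions the horizon into regeneration intervals $[k,t]$, each supplied from its first period. Let $f(P)$ be its setup cost, and let $\alpha_i(P)=\alpha_{ki}$ for $i\in[k,t]$. Note that
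$$\alpha_{ki}-\alpha_{k'i}\ \text{ does not depend on } i\ge\max\{k,k'\}. \tag{2}$$
Thus, for given setups, the cheapest sources form a plan that is optimal for every demand vector. The model with fixed setups has value
$$S=\min_P\max_{\mathbf w\in W}\Big\{f(P)+\sum_{i}\alpha_i(P)(\tilde d_i+w_i\hat d_i)\Big\}.$$

The *adaptive model* is a game of $n$ rounds. In each round, the planner names an untreated period $i$ and a source $k_i\le i$. The adversary then fixes $w_i$, so that the values fixed so far, completed with zeros, lie in $W$. The planner pays $f_k$ once for each source used, plus $\sum_i\alpha_{k_i,i}(\tilde d_i+w_i\hat d_i)$. Let $V$ be the least cost that the planner can guarantee.

The planner may treat the periods in any order. In particular, $V$ is a lower bound on the worst-case cost over $W$ of any multistage policy that decides on the setup in period $i$ before seeing $w_i$. Such a policy pays at least as much as a planner who moves forward in time and names the cheapest source set up so far.

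Finally, for a profile set, let the vector $\boldsymbol\Gamma$ count the available tokens of each positive value. The recursion of [12, Section 4] is
$$G(t+1,\boldsymbol\Gamma)=\min_{1\le k\le t}\ \max_{\mathbf 0\le\boldsymbol\Delta\le\boldsymbol\Gamma}\{G(k,\boldsymbol\Gamma-\boldsymbol\Delta)+\phi(k,t,\boldsymbol\Delta)\},\qquad G(1,\cdot)=0. \tag{3}$$
Here $\phi(k,t,\boldsymbol\Delta)$ is the largest cost of the interval $[k,t]$ when at most the tokens $\boldsymbol\Delta$ are placed in it. In [12], token counts are also capped by the number of periods available. This does not affect the value, since surplus tokens stay unused. We write $G$ for the value of (3) at $t=n$ with all tokens available.

**Proposition 2.1.** *For every profile set, $V\le G\le S$.*

*Proof.* Suppose that periods $1,\dots,t$ are untreated and the tokens $\boldsymbol\Gamma$ remain. The planner takes a minimizing $k$ in (3) and names it as the source of $k,\dots,t$. The adversary spends some $\boldsymbol\Delta\le\boldsymbol\Gamma$ on these periods, which cost at most $\phi(k,t,\boldsymbol\Delta)$. Induction on $t$ gives $V\le G$.

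Now fix a plan $P$, and replace each minimum in (3) by the choice that $P$ prescribes. This cannot lower the value. The remaining maxima range over all divisions of the tokens among the intervals of $P$, so they give the worst-case cost of $P$. Hence $G\le S$. □

The second inequality can be strict.

**Example 2.2.** Let $n=3$, $\Gamma=1$ and $\kappa=1/\delta$. Take $\tilde d_i=\kappa$ and $\hat d_i=1$ for all $i$, and
$$\mathbf f=(0,\,1+2\kappa,\,0),\qquad \mathbf p=(0,0,1),\qquad (h_1,h_2)=(2,1).$$
With a setup in period 2, the unit costs are $(0,0,1)$ and the worst-case cost is $(1+2\kappa)+\kappa+1$. Without it, the best unit costs are $(0,2,1)$ and the worst-case cost is $3\kappa+2$. Hence $S=2+3\kappa$.

In (3), choose $[3,3]$ as the last interval.

- If the token is spent there, choose $[1,2]$ next. The total is $(\kappa+1)+2\kappa$.
- Otherwise, choose $[2,2]$ and $[1,1]$. The total is $\kappa+(1+2\kappa)$.

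Hence $G\le1+3\kappa$. For $\delta=1$, the model has optimum 5 and the recursion returns at most 4. For the same data with $\delta=1$, $\Gamma^d=1.2$, $\Theta=2$ and $\beta=0.2$, the same choices give $G\le4.4$, while $S=5$. The gaps persist if the $p_i$ are made slightly positive, since all values are continuous in the data.

## 3. Properties

Lemma 3.1 concerns the planner, and Lemmas 3.3–3.5 concern the adversary.

Let $u_1,\dots,u_n:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing, and put
$$g_i(a)=\tilde d_i\,a+u_i(\hat d_i\,a).$$
Define $a_1,\dots,a_n$ in this order by
$$g_t(a_t)=\min_{k\le t}\Big\{g_t(\alpha_{kt})+f_k-\sum_{i=k}^{t-1}b_{ki}\Big\},\qquad b_{ki}=\big(g_i(a_i)-g_i(\alpha_{ki})\big)^+. \tag{4}$$
This is the greedy dual of [11], written for nonlinear delivery costs.

**Lemma 3.1.** *The numbers $a_t$ are well defined, and $0\le a_t\le p_t+f_t/\tilde d_t$. With $B=\sum_i g_i(a_i)$:*

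1. *for any sources $k_i\le i$, with total setup cost $F$, we have $F+\sum_i g_i(\min\{\alpha_{k_i,i},a_i\})\ge B$;*
2. *some plan $P$ satisfies $f(P)+\sum_i g_i(\alpha_i(P))=B$.*

*If the $u_i$ depend on a parameter and are jointly continuous in it and their argument, then the $a_t$ are continuous in that parameter.*

*Proof.* We show by induction on $t$ that
$$\sum_{i=k}^t b_{ki}\le f_k\qquad\text{for all }k\le t. \tag{5}$$
Given (5) for $t-1$, the minimum in (4) is at least $g_t(0)$. The function $g_t$ is continuous and grows at rate at least $\tilde d_t>0$, so (4) has a unique solution $a_t\ge0$. This solution satisfies (5). Taking $k=t$ in (4) gives the upper bound on $a_t$. The same lower bound on the growth rate gives continuity in the parameter, again by induction.

By (5), $F\ge\sum_i b_{k_i,i}$. Since $b_{ki}+g_i(\min\{\alpha_{ki},a_i\})=g_i(a_i)$, statement 1 follows.

For statement 2, let $k(t)$ attain the minimum in (4). Then $\alpha_{k(t),t}\le a_t$, and (5) is an equality for $k=k(t)$. Consequently,
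$$b_{k(t),i}=0\qquad\text{for all }i>t. \tag{6}$$
Fix $t$ and write $k=k(t)$. We claim that $\alpha_{kj}\le a_j$ for all $j\in[k,t]$. Suppose that this fails for some $j$, necessarily with $j<t$. Then $\alpha_{k(j),j}\le a_j<\alpha_{kj}$, so (2) gives $\alpha_{k(j),t}<\alpha_{kt}\le a_t$. Thus $b_{k(j),t}>0$, contradicting (6).

By the claim and the equality in (5),
$$f_k+\sum_{j=k}^t g_j(\alpha_{kj})=\sum_{j=k}^t g_j(a_j).$$
Starting with $t=n$ and continuing with $t=k-1$, we obtain the required plan. □

We next describe what is needed from the uncertainty set. The number $x_i$ below stands for the cost of a full deviation in period $i$, and $c_i$ is a cap on it.

**Definition 3.2.** Let $\lambda>0$. A *$\lambda$-pricing* of $W$ assigns to each $\mathbf c\in\mathbb R^n_+$ a number $D\ge0$ and nondecreasing functions $u_i:\mathbb R_+\to\mathbb R_+$, with $u_i(x)$ jointly continuous in $(\mathbf c,x)$, such that the following hold.

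- **(P1)** $\sum_i w_ix_i\le D+\sum_i u_i(x_i)$ for all $\mathbf w\in W$ and $\mathbf x\in\mathbb R^n_+$.
- **(P2)** Suppose that numbers $x_i\in[0,c_i]$ are disclosed one at a time, with order and values depending arbitrarily on earlier answers. There is a rule that fixes $w_i$ when $x_i$ is disclosed, keeps $\mathbf w\in W$, and ensures $\sum_i w_ix_i\ge\sum_i u_i(x_i)$.
- **(P3)** $D\le\sum_i u_i(c_i)$ and $\lambda D\le\sum_i c_i$.

In the next two proofs, we write
$$C=\sum_i c_i,\qquad H(\tau)=\sum_i(c_i-\tau)^+.$$

**Lemma 3.3.** *Every profile set has a 2-pricing.*

*Proof.* Define $\tau_1,\dots,\tau_n\ge 0$ successively by
$$H(\tau_l)=\tau_1+\dots+\tau_l. \tag{7}$$
The function $H(\tau)-\tau$ is continuous and decreases at rate at least 1. Its value at zero is $C\ge H(\tau_{l-1})=\tau_1+\dots+\tau_{l-1}$, where we set $\tau_0=\infty$ and $H(\tau_0)=0$. Hence $\tau_l$ exists, is unique, and is continuous in $\mathbf c$. Since $H(\tau_l)\ge H(\tau_{l-1})$, with equality only if $\tau_l=0$, we have $\tau_l\le\tau_{l-1}$.

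With $\omega_{n+1}=0$ and $\mu_l=\omega_l-\omega_{l+1}\ge0$, put
$$u_i(x)=\sum_l\mu_l(x-\tau_l)^+,\qquad D=\sum_l\mu_l\,l\,\tau_l.$$
For a placement of tokens, let $A_l$ be the set of periods holding a token of index at most $l$. Then $|A_l|\le l$ and
$$\sum_i w_ix_i=\sum_l\mu_l\sum_{i\in A_l}x_i. \tag{8}$$
As $\sum_{i\in A_l}x_i\le l\tau_l+\sum_i(x_i-\tau_l)^+$, (P1) follows.

For (P2), give period $i$ the unused token of smallest index $j$ with $x_i>\tau_j$, if there is one. By (8), it suffices to show for each $l$ that
$$\sum_{i\in A_l}x_i\ge\sum_i(x_i-\tau_l)^+.$$
Every $i\in A_l$ has $x_i>\tau_l$. Let $R$ be the set of other periods with $x_i>\tau_l$. The required inequality then reads
$$\sum_{i\in R}(x_i-\tau_l)\le|A_l|\,\tau_l. \tag{9}$$

Let $m\le l$ be the largest index of a token that is never used, with $m=0$ if tokens $1,\dots,l$ are all used. If $m\geq 1$, token $m$ was always available. In either case, the periods in $R$ and the holders of tokens $m+1,\dots,l$ all have $x_i\le\min\{c_i,\tau_m\}$. Moreover, the holder of token $j$ has $x_i>\tau_j$. Therefore,
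$$\sum_{i\in R}(x_i-\tau_l)+\sum_{j=m+1}^l(\tau_j-\tau_l)\ \le\ \sum_i\big(\min\{c_i,\tau_m\}-\tau_l\big)^+=H(\tau_l)-H(\tau_m)=\sum_{j=m+1}^l\tau_j.$$
The left-hand side of (9) is thus at most $(l-m)\tau_l\le|A_l|\tau_l$.

It remains to check (P3). By (7), $l\tau_l\le H(\tau_l)$, which gives $D\le\sum_iu_i(c_i)$. Since $\sum_l\mu_l=\omega_1\le1$, the second inequality follows once we show that $2l\tau_l\le C$ for each $l$.

Assume that $\tau_l>0$, and let $N\ge1$ be the number of $c_i$ exceeding $\tau_l$. For $2\le j\le l$,
$$\tau_j=H(\tau_j)-H(\tau_{j-1})\le N(\tau_{j-1}-\tau_j),$$
so $\tau_{j-1}\ge(1+1/N)\tau_j$. Summing the geometric series in (7) gives
$$C\ge H(\tau_l)+N\tau_l\ge N(1+1/N)^l\,\tau_l.$$
The sequence $(1+1/N)^l/l$ decreases up to $l=N$ and does not decrease afterwards. Hence $N(1+1/N)^l\ge l(1+1/N)^N\ge2l$. □

The rule in this proof does not depend on $\boldsymbol\omega$: one assignment of indices serves all profiles at once. For a single budget we can do better, by reserving tokens for the periods with the largest caps.

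**Lemma 3.4.** *Every integer budget has a 3-pricing.*

*Proof.* Let $\tau^\circ$ be the unique solution of $H(\tau^\circ)=\Gamma\tau^\circ$, and put
$$\tau=\min\Big\{\tau^\circ,\frac{C}{3\Gamma}\Big\},\qquad u_i(x)=(x-\tau)^+,\qquad D=\Gamma\tau.$$
The threshold is continuous in $\mathbf c$, and (P1) is immediate. (P3) holds because $\Gamma\tau\le H(\tau^\circ)\le H(\tau)$ and $3\Gamma\tau\le C$.

For (P2), let $v_1\ge\dots\ge v_N$ be the positive values among the $c_i-\tau$, and let $m=N-\Gamma$. If $m\le0$, we give a token to every period with $x_i>\tau$, and (P2) holds.

Suppose that $m>0$, and choose $s\in\{0,\dots,\Gamma\}$. Reserve one token for each of the $s$ periods with the largest caps, and let the others share $\Gamma-s$ tokens in order of disclosure. A token is given only if $x_i>\tau$. Then $\sum_iw_ix_i-\sum_iu_i(x_i)$ equals $\tau$ times the number of tokens given, minus the sum of $x_i-\tau$ over the refused periods with $x_i>\tau$.

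If such a refusal occurs, all shared tokens have been given, and at most $m$ such periods are refused. It therefore suffices to find $s$ with
$$v_{s+1}+\dots+v_{s+m}\le(\Gamma-s)\tau. \tag{10}$$
If $\tau=\tau^\circ$, then $\sum_jv_j=\Gamma\tau$, and $s=0$ works. Otherwise $C=3\Gamma\tau$, and
$$\sum_jv_j\le C-N\tau=(2\Gamma-m)\tau.$$
If $m\ge\Gamma$, then $s=0$ works again. If $m<\Gamma$, then
$$(v_1+\dots+v_m)+(v_{m+1}+\dots+v_{2m})\le\Gamma\tau+(\Gamma-m)\tau,$$
so (10) holds for $s=0$ or for $s=m$. □

**Lemma 3.5.** *Every matroid set has a 2-pricing.*

*Proof.* Let $r$ be the rank function, and let $I$ range over the independent sets. Let $\boldsymbol\theta$ minimize
$$Q(\boldsymbol\theta)=\sum_i(c_i-\theta_i)^2+\max_I\sum_{i\in I}\theta_i^2$$
over $\mathbb R^n_+$. The second term is convex, so $\boldsymbol\theta$ is a proximal point of $\mathbf c$. It is therefore unique and continuous in $\mathbf c$. Also $\theta_i\le c_i$, since otherwise lowering $\theta_i$ would reduce $Q$. Put
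$$v_i=c_i-\theta_i,\qquad u_i(x)=(x-\theta_i)^+,\qquad D=\max_I\sum_{i\in I}\theta_i.$$
Then (P1) is immediate.

For each value $t$ taken by $\boldsymbol\theta$, let $K_t=\{i:\theta_i=t\}$ and $F_t=\{i:\theta_i>t\}$. For $X\subseteq K_t$, let $r_t(X)=r(F_t\cup X)-r(F_t)$ and $v(X)=\sum_{i\in X}v_i$. By the greedy algorithm,
$$D=\sum_t t\,r_t(K_t),\qquad \max_I\sum_{i\in I}\theta_i^2=\sum_t t^2\,r_t(K_t).$$
Raising $\boldsymbol\theta$ by a small $\varepsilon$ on $X\subseteq K_t$ changes $Q$ by $2\varepsilon\,(t\,r_t(X)-v(X))+O(\varepsilon^2)$. Hence
$$v(X)\le t\,r_t(X)\qquad\text{for all }X\subseteq K_t. \tag{11}$$
For $t>0$, lowering $\boldsymbol\theta$ on all of $K_t$ gives the reverse inequality for $X=K_t$. For $t=0$, that reverse inequality is trivial. Summing over $t$, we get $D=\sum_iv_i=\sum_iu_i(c_i)$. Since also $D\le\sum_i\theta_i$, we have $2D\le\sum_ic_i$. This proves (P3).

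For (P2), maintain sets $A_t\subseteq K_t$, initially empty. When $x_i$ is disclosed for $i\in K_t$, set $w_i=1$ and add $i$ to $A_t$ if $x_i>t$ and $r_t(A_t\cup\{i\})=|A_t|+1$. Otherwise set $w_i=0$. Each $A_t$ is independent after contracting $F_t$, which contains all $A_{t'}$ with $t'>t$. Hence the union of the $A_t$ is independent.

Let $R_t$ be the set of refused periods in $K_t$ with $x_i>t$. At the end, $r_t(R_t)\le r_t(A_t\cup R_t)=|A_t|$. So (11) gives
$$\sum_{i\in R_t}(x_i-t)\le v(R_t)\le t|A_t|.$$
This is equivalent to $\sum_{i\in A_t}x_i\ge\sum_{i\in K_t}u_i(x_i)$. Summing over $t$ proves (P2). □

## 4. The fixed point approach

A pricing turns caps into delivery costs, and Lemma 3.1 turns delivery costs into caps. At a fixed point, a single dual solution certifies both a good plan and a good adversary.

**Proposition 4.1.** *If $W$ has a $\lambda$-pricing, then $S\le\big(1+\frac{\delta}{\delta+\lambda}\big)V$.*

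*Proof.* Given $\mathbf c$, take the functions $u_i$ of the pricing and compute $a_i(\mathbf c)$ from (4). By Lemma 3.1, the map $\mathbf c\mapsto(\hat d_i\,a_i(\mathbf c))_i$ is continuous and sends the box
$$\prod_i\big[0,\ \hat d_i(p_i+f_i/\tilde d_i)\big]$$
into itself. By Brouwer's theorem, there is a $\mathbf c$ with $c_i=\hat d_ia_i$ for all $i$. Fix this $\mathbf c$, together with its $u_i$, $D$ and $B$.

Let $P$ be the plan in Lemma 3.1(2), and apply (P1) with $x_i=\hat d_i\alpha_i(P)$. For every $\mathbf w\in W$, the cost of $P$ is at most $f(P)+\sum_ig_i(\alpha_i(P))+D$. Thus
$$S\le B+D. \tag{12}$$

In the adaptive game, let the adversary respond as follows. When the planner names $i$ and $k_i$, the adversary applies the rule of (P2) to
$$x_i=\hat d_i\min\{\alpha_{k_i,i},a_i\}\le c_i.$$
If $F$ is the final setup cost, the planner pays at least
$$F+\sum_i\tilde d_i\min\{\alpha_{k_i,i},a_i\}+\sum_iw_ix_i\ \ge\ F+\sum_ig_i(\min\{\alpha_{k_i,i},a_i\})\ \ge\ B,$$
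by (P2) and Lemma 3.1(1). Thus $V\ge B$.

Finally, (1) gives $\tilde d_ia_i\ge c_i/\delta$. By (P3),
$$B=\sum_i\tilde d_ia_i+\sum_iu_i(c_i)\ge\Big(\frac\lambda\delta+1\Big)D.$$
Hence $D\le\frac{\delta}{\delta+\lambda}B$, and the result follows from (12) and $B\le V$. □

**Theorem 4.2.** *Consider uncapacitated lot sizing with nonnegative costs, no backlogging, no initial inventory, and demands satisfying (1).*

1. *For every profile set and every matroid set,*
$$S\le\Big(1+\frac{\delta}{\delta+2}\Big)V.$$
2. *For every integer budget,*
$$S\le\Big(1+\frac{\delta}{\delta+3}\Big)V.$$
3. *For every $\delta>0$, there is an instance with $\Gamma=1$ in which $G=V$ and the bound in statement 2 is attained.*

*In particular, the supremum of $S/V$ over all $\delta$ and all instances equals 2, for each of the three classes of sets.*

*Proof.* Statements 1 and 2 follow from Proposition 4.1 and Lemmas 3.3–3.5. In Example 2.2, $S=2+3/\delta$ and $V\le G\le1+3/\delta$. The ratio of these two numbers is $1+\delta/(\delta+3)$, so statement 2 forces $V=G=1+3/\delta$. The budget $\Gamma=1$ is both a profile set and a matroid set, and the ratio tends to 2 as $\delta\to\infty$. □

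The bound in statement 2 is also attained by a planner who moves forward in time. Take $n=2$, $\Gamma=1$, $\mathbf p=(1,0)$, $h_1=1$, $\mathbf f=(0,1+2/\delta)$, and the demands of Example 2.2. The planner sets up in period 2 exactly when period 1 did not deviate, and the calculation is unchanged.

Together with Proposition 2.1, the theorem answers the question about the recursion.

**Corollary 4.3.** *Under (1), the value $G$ of recursion (3) and the optimum $S$ of the ULSUR model satisfy*
$$G\le S\le\Big(1+\frac{\delta}{\delta+2}\Big)G.$$
*For integer budgets, the largest possible value of $S/G$ is exactly $1+\delta/(\delta+3)$.*

The claim in [12] that ULSUR is polynomially solvable remains true, by the standard threshold argument of [3, 16]. For $\mathbf x\ge\mathbf 0$, identity (8) gives
$$\max_{\mathbf w\in W}\sum_iw_ix_i=\sum_l\mu_l\min_{\tau_l}\Big\{l\tau_l+\sum_i(x_i-\tau_l)^+\Big\},$$
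and each minimum is attained at some $x_i$. In ULSUR, at most three of the $\mu_l$ are positive. It therefore suffices to try $O(n^6)$ triples of thresholds from the numbers $\alpha_{ki}\hat d_i$. For each triple the cost is additive over regeneration intervals, and a best plan is found in $O(n^2)$ time.

## 5. Numerical values and comparison with networks

Table 1 evaluates the bounds at the four values of $\delta$ used in the experiments of [12]. These are worst-case values, and we do not claim that a gap occurs in those experiments.

| $\delta$ | 0.25 | 0.50 | 0.75 | 1.00 | $\to\infty$ |
|---|---|---|---|---|---|
| Elementary bound | 1.250 | 1.500 | 1.750 | 2.000 | $\infty$ |
| Profiles and matroids, upper bound | 1.111 | 1.200 | 1.273 | 1.333 | 2 |
| Integer budgets, exact | 1.077 | 1.143 | 1.200 | 1.250 | 2 |

*Table 1: Bounds on $S/V$, rounded to three decimals.*

Lot sizing is a shortest path problem, so one might expect Theorem 4.2(1) to hold in all acyclic networks. The next two examples show that it does not. In both, $S$ refers to a path fixed in advance, and $V$ to a traveller who learns the deviation of each arc after choosing it.

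### 5.1. Matroid sets

Take nodes $0,1,\dots,q$, with source 0, and a sink. For $j=1,\dots,q$, group $j$ consists of two arcs:

- an arc $(j-1,j)$ with deviation 1;
- an arc from $j$ to the sink with deviation $q-j+1$.

At most one arc per group may deviate. The nominal length of each arc is its deviation divided by $\delta$.

Every path has nominal length $(q+1)/\delta$ and worst-case deviation $q$. An adaptive traveller goes to the sink immediately after the first deviation, or from node $q$ if none has occurred. The total deviation is then at most 1. Hence
$$\frac SV\ge\frac{q+1+\delta q}{q+1+\delta}\longrightarrow1+\delta\qquad(q\to\infty).$$
For every $\delta$, the elementary bound is therefore best possible in networks.

### 5.2. Profile sets

Fix integers $L\ge1$ and $M\ge2$. For each *scale* $s=1,\dots,2^L$, take $M^{2s}$ tokens of value $M^{-s}$. Consider a complete binary tree of depth $L$ whose leaves are the scales, and let $\Lambda(v)$ be the set of leaves below node $v$.

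Replace each node $v$ by a chain of arcs. For every $s\in\Lambda(v)$, the chain contains $M^{2s}$ arcs of scale $s$, each with deviation $M^{-s}/|\Lambda(v)|$. All nominal lengths are zero, and a feasible path runs from the root through a leaf.

Against a fixed path, place the tokens of scale $s$ on the arcs of scale $s$ at the deepest node $v$ of the path with $s\in\Lambda(v)$. Each of the $L$ inner nodes contributes $1/2$, and the leaf contributes 1. Thus $S\ge1+L/2$.

For the adaptive traveller, let $y_s$ be the fraction of tokens of scale $s$ spent so far on arcs of scale $s$. At node $v$, the cost caused by such matching tokens equals the increase in the average of $y_s$ over $\Lambda(v)$. The traveller then moves to the child with the larger average, so the average does not fall. Since it starts at 0 and never exceeds 1, matching tokens cost at most 1 in total.

For $s\ne s'$, at most $(L+1)M^{2\min\{s,s'\}}$ tokens of scale $s$ are placed on arcs of scale $s'$, each costing at most $M^{-s-s'}$. Hence
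$$V\le1+4^L(L+1)/M.$$
For large $M$, the ratio $S/V$ is at least $1+L/2-o(1)$. By continuity, the same holds with sufficiently small positive nominal lengths, that is, for large $\delta$. In networks, the ratio can thus grow at least logarithmically with the number of token values, whereas in lot sizing it stays below 2.

## 6. Conclusion

The recursion proposed for lot sizing with uncertainty range computes the cost of an adaptive policy. Under assumption (1), the optimum with fixed setups is at most $1+\delta/(\delta+2)$ times this cost. The same factor holds against every planner who names a source before seeing the demand, for all profile sets and matroid sets. For integer budgets the exact factor is $1+\delta/(\delta+3)$, which is $5/4$ when a deviation may equal the nominal demand.

Two questions remain open. First, for general profiles and matroids at a fixed $\delta$, we have only placed the worst ratio between $1+\delta/(\delta+3)$ and $1+\delta/(\delta+2)$. A 3-pricing for these sets would close the gap. Second, Proposition 4.1 uses Brouwer's theorem. For ULSUR the threshold algorithm finds a plan that meets the guarantee, but we do not know a polynomial-time method for arbitrary profiles or matroids.
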